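\documentclass[aps,onecolumn,a4paper,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\1}{\openone}
\newcommand{\ox}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
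\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sm}{S_{\mathrm{meas}}}
\newcommand{\Iex}{I_{\mathrm{ex}}}
\newcommand{\Cex}{C_{\mathrm{ex}}}

\begin{document}

\title{The Generalized Capacity with Separable Side Information:\\ Two Noise Thresholds and a Failure of Source-Channel Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized capacity measures how fast a quantum channel can transmit copies of a mixed state while preserving their correlations with a reference. It is attained by reducing both the source and the channel to bits and qubits. We ask how much of this picture survives when the decoder has side information. There is then an infinite hierarchy of sources which no classical channel can transmit, but which pass perfectly through certain channels of zero quantum capacity. Our main theorem shows that this ability is destroyed by arbitrarily weak erasure noise. If a finite dimensional source with separable side information cannot be sent by a classical message, then its error stays bounded away from zero over any number of uses of any channel of zero quantum capacity followed by erasures of fixed positive probability. Hence all such sources have the same noise threshold as a qubit for the erasure, amplitude damping and depolarizing channels, and no fixed number of extra copies of an unknown qubit improves these thresholds. Rates behave differently. We introduce the excess information, an extension of the coherent information. For a class of sources with classical side information, and with free forward classical communication, its regularization is exactly the supremum of the number of noiseless qubits that one channel use can replace. It follows that lossless source-channel separation fails for the unassisted qubit erasure channel with erasure probability $1/5\le p<1/2$, and fails by an unbounded factor for erasure channels of growing dimension.
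\end{abstract}

\maketitle

\section{Introduction and Background}

Shannon's separation theorem makes the bit a common currency for sources and channels. Nothing is lost, asymptotically, by compressing the source to bits and coding the channel for bits, and this remains true when the decoder has side information \cite{ShamaiVerdu}. Quantum theory needs at least two currencies, bits and qubits. The pairs of rates $(R_Q,R_C)$ at which a channel carries qubits and bits simultaneously form the Devetak-Shor region \cite{DS}. The Koashi-Imoto (KI) decomposition \cite{KI,HJPW} splits a mixed state $\rho^{A'R}$ into a classical part $C$, a quantum part $Q$ and a redundant part, and determines its compression rate \cite{KW}. Baghali Khanian joined the two in a single transmission task, whose optimal rate she called the generalized capacity.

\begin{theorem}[\cite{Khanian}]\label{thm:old}
The maximal number of copies of $\rho^{A'R}$ that can be transmitted per use of a channel $\cN$ is the largest $c$ for which $\bigl(cS(Q|C),\,cS(C)\bigr)$ lies in the Devetak-Shor region of $\cN$.
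\end{theorem}

This theorem makes two statements. Qualitatively, there are only two kinds of source: those which need classical capacity and those which need quantum capacity. Quantitatively, separate source and channel coding is optimal. It is natural to ask whether these are general principles of lossless quantum communication. We test them in the Slepian-Wolf version of the same task, where the decoder holds a system correlated with the source.

The first statement becomes false: there are infinitely many intermediate kinds of source (Proposition~\ref{prop:hierarchy}). However, for separable side information it is restored by any amount of erasure noise (Theorem~\ref{thm:threshold}), and it holds for almost every channel (Corollary~\ref{cor:threshold}). The second statement is not restored by noise. It fails for ordinary erasure channels and classical side information (Corollary~\ref{cor:separation}). For the class of sources which we use to show this, we determine the largest possible gain in a model with free classical communication (Theorem~\ref{thm:excess}).

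Several earlier works are close to ours. Separation theorems without side information appear in \cite{DHW}. Stahlke described zero-error source-channel coding with side information by non-commutative graphs \cite{Stahlke}, and our space $\cS_\rho$ is of this type. The transmission of algebras is studied in \cite{SS}. George, Allerstorfer, Verduyn Lunel and Chitambar found three pairs of states whose orthogonality can be broadcast, but not by classical means \cite[Theorem~1]{George}; this is essentially the source $\rho_2$ of our hierarchy. A discontinuity under weak noise is known for the quantum capacity with incoherent encoders \cite{Shaya}, whereas our encoders are unrestricted.

The proof of Theorem~\ref{thm:threshold} uses the Stinespring projector as a product of local tests, as Beigi and Tomamichel do for strong converses \cite{BT}. It also uses the purification of quantum trajectories, an idea of Maassen and K\"ummerer \cite{MK}. The excess information is a relative of the quantum discord, whose interpretation as an increase in the cost of state merging \cite{MD} underlies our direct coding argument. A similar difference of informations bounds the data hiding capacity \cite{LWL}.

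Sec.~\ref{sec:task} defines the task and Sec.~\ref{sec:main} states the results. The converse and achievability proofs are in Sec.~\ref{sec:converse} and Sec.~\ref{sec:direct}, and Sec.~\ref{sec:discussion} discusses what remains open. The appendices prove two lemmas and collect the known facts that we use.

\bigskip
\textbf{Notation.}
All systems are finite dimensional, all measurements have finitely many outcomes, and logarithms are binary. The trace distance is $\frac12\|\cdot\|_1$, and $\|\cdot\|$ is the operator norm. We write $\Phi$ for a maximally entangled state, $h$ for the binary entropy, and $g(t)=(1+t)h(\frac{t}{1+t})$. Since $h(x)\le2\sqrt{x(1-x)}$, we have $g(t)\le 2\sqrt t$.

The classical and quantum capacities are $C_C$ and $C_Q$. The erasure channel $\cE_{p,d}$ replaces a $d$-dimensional input by an orthogonal flag with probability $p$. The depolarizing channel $\cP_{p,d}$ replaces it by $\1/d$ with probability $p$. For any channel $\cM$, we write $\cM_q$ for $\cM$ followed by an erasure of probability $q$.

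\section{The transmission task}\label{sec:task}

A source is a state $\rho^{A'YR}$. Alice holds $A'$, Bob holds the side information $Y$, and $R$ is an inaccessible reference. Bob has to end up with both $A'$ and $Y$, correctly correlated with $R$. We say that the side information is \emph{separable} if $\rho^{A'Y}$ is separable, which is always the case when $Y$ is classical.

\begin{definition}\label{def:code}
An $(m,n,L,\epsilon)$ code for $\rho$ over $\cN:A\to B$ consists of an instrument ${A'}^m\to A^nM$ with classical outcome $X$, where $\log|M|\le L$, and a decoding channel $B^nMXY^m\to {A'}^mY^m$. The system $A^n$ passes through $\cN^{\ox n}$, while $M$ and $X$ reach Bob without noise. The final state on ${A'}^mY^mR^m$ must be within trace distance $\epsilon$ of $\rho^{\ox m}$. The code is unassisted if $M$ and $X$ are trivial. We define two rates.
\begin{enumerate}[(i)]
\item The generalized capacity $c_G(\rho,\cN)$ is the supremum of $\lim m/n$ over sequences of unassisted codes with $n\to\infty$ and $\epsilon\to0$.
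\item The qubit cost $Q(\rho|\cN,r)$ is the infimum of $\lim L/m$ over sequences of codes with $m\to\infty$, $n\le rm$ and $\epsilon\to0$. For $r=0$ we write $Q(\rho)$.
\end{enumerate}
The source is called classical if it has a $(1,0,0,0)$ code, that is, if one copy can be transmitted exactly by a classical message.
\end{definition}

We count $c_G$ in copies per channel use. For trivial $Y$, the capacity of \cite{Khanian} is $c_G$ times $S(CQ)$.

A \emph{separated} scheme first converts the channel into noiseless bits and qubits, and then applies a source code for noiseless links. Even if bits are free, its rate is at most
\begin{equation}\label{eq:sep}
c_{\mathrm{sep}}(\rho,\cN):=\frac{C_Q(\cN)}{Q(\rho)}.
\end{equation}

\begin{remark}\label{rem:reduce}
In converse proofs we may assume that every outcome $x$ of the encoder has a single Kraus operator $W_x$, since Bob can ignore a refinement of $X$. Moreover, if $\rho^{A'Y}=\sum_t p_t\,\alpha_t\ox\beta_t$ is separable, an $(m,n,0,\epsilon)$ code gives a $(1,n,0,\epsilon)$ code. Alice draws $t_2,\dots,t_m$ and includes them in her message. The parties prepare $\alpha_{t_i}$ and $\beta_{t_i}$, run the code, and keep the first output.
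\end{remark}

We apply the KI decomposition to the joint system $A'Y$. Let $\Pi$ be the support projector of $\rho^{A'Y}$.

\begin{theorem}[\cite{KI,HJPW}]\label{thm:KI}
The range of $\Pi$ decomposes as $\bigoplus_cN_c\ox Q_c$ in such a way that
\begin{enumerate}[(i)]
\item $\rho^{A'YR}=\bigoplus_cp_c\,\mu_c^{N_c}\ox\omega_c^{Q_cR}$;
\item every Kraus operator $K$ of a channel on $A'Y$ which leaves $\rho^{A'YR}$ invariant satisfies $K\Pi\in\cA$, where $\cA$ is the algebra of operators of the form $\bigoplus_cK_c^{N_c}\ox\1^{Q_c}$.
\end{enumerate}
\end{theorem}

Thus $\cA$ consists of the observables that may leak to the environment. Those which are available on Alice's side form the linear space
\begin{equation}
\cS_\rho:=\bigl\{F\text{ acting on }A' : \ \Pi(F\ox\1_Y)\Pi\in\cA\bigr\}.
\end{equation}
If $Y$ is trivial and $\rho^{A'}$ has full rank, then $\cS_\rho=\cA$. With side information, $\cS_\rho$ need not be closed under multiplication, and this is what allows new kinds of source. The following lemma is proved in Appendix~\ref{app:S}.

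\begin{lemma}\label{lem:S}
Let $\rho$ be a source.
\begin{enumerate}
\item If $\cS_\rho$ contains a POVM whose elements have rank one, then $\rho$ is classical.
\item There is a function $\delta(\epsilon)$, depending only on $\rho$ and tending to $0$ with $\epsilon$, with the following property. Let $\Lambda$ be a channel on $A'Y$ which changes $\rho^{A'YR}$ by at most $\epsilon$ in trace distance. If $\Lambda'$ and $\Lambda-\Lambda'$ are completely positive and ${\Lambda'}^\dagger(\1)=F\ox\1_Y$, then $F$ is within $\delta(\epsilon)/4$ of $\cS_\rho$ in operator norm.
\end{enumerate}
\end{lemma}

\section{Main Results}\label{sec:main}

\subsection{Which sources can be transmitted}

\begin{theorem}\label{thm:threshold}
Let $\rho$ be a source which is not classical, and let $0<q<1$. There is a constant $\epsilon_0=\epsilon_0(\rho,q)>0$ such that, for every channel $\cM$ with $C_Q(\cM)=0$ and every $n$, every $(1,n,0,\epsilon)$ code for $\rho$ over $\cM_q$ has $\epsilon\ge\epsilon_0$.

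If the side information is separable, the same bound holds for $(m,n,0,\epsilon)$ codes with any $m\ge1$. In particular, $c_G(\rho,\cM_q)=0$.
\end{theorem}

The theorem allows unlimited forward classical communication. It assumes nothing about the reason why $\cM$ has zero capacity, and $\epsilon_0$ does not depend on the dimensions of $\cM$.

\begin{corollary}[Two thresholds]\label{cor:threshold}
A classical source has $c_G(\rho,\cN)>0$ whenever $C_C(\cN)>0$. For a non-classical source with separable side information, the following hold.
\begin{enumerate}[(i)]
\item For the erasure channel and the qubit amplitude damping channel with noise parameter $p$, we have $c_G>0$ if $p<\frac12$ and $c_G=0$ if $p>\frac12$.
\item For the depolarizing channel, $c_G>0$ if $p<p_*$ and $c_G=0$ if $p>p_*$, where $p_*=\sup\{p:C_Q(\cP_{p,d})>0\}$.
\item For given input and output dimensions, there is a Lebesgue null set of channels, independent of the source, outside of which $c_G(\rho,\cN)>0$ if and only if $C_Q(\cN)>0$.
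\end{enumerate}
\end{corollary}

The erasures in Theorem~\ref{thm:threshold} cannot be omitted. Fix $k+1$ orthonormal bases $\{u_{y,0},u_{y,1}\}$ of $\CC^2$, for $y=0,\dots,k$, whose $2k+2$ rays are distinct. Give Alice $k$ copies of a basis state and tell Bob the basis:
\begin{equation}
\rho_k^{A'YR}=\frac1{2(k+1)}\sum_{y,z}\proj{u_{y,z}}^{\ox k}\ox\proj y^Y\ox\proj{y,z}^R,\qquad A'=\Sym^k(\CC^2).
\end{equation}
Let $\cK_j:\Sym^j(\CC^2)\to\CC^2$ be the channel which keeps one of $j$ qubits. For $j\ge2$ it is antidegradable, so $C_Q(\cK_j)=0$, and clearly $C_C(\cK_j)=1$. All of these channels therefore have the Devetak-Shor region of a classical bit.

\begin{proposition}\label{prop:hierarchy}
For every $k\ge1$, the source $\rho_k$ is not classical. It satisfies $c_G(\rho_k,\cK_j)\ge1$ if $j\le k$, and $c_G(\rho_k,\cK_j)=0$ if $j>k$.
\end{proposition}

For $k\ge2$, Theorem~\ref{thm:threshold} shows that the capacity $c_G(\rho_k,\cK_k)\ge1$ drops to zero under arbitrarily weak erasure or depolarizing noise. So the generalized capacity with side information is discontinuous in the channel. The sources $\rho_k$ also yield a statement which does not mention side information.

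\begin{corollary}[Extra copies do not move the threshold]\label{cor:copies}
Let $k\ge1$, $0<q<1$ and $C_Q(\cM)=0$. Suppose that Alice holds $k$ copies of an unknown pure qubit state and Bob has to output one copy. With any number of uses of $\cM_q$ and unlimited forward classical communication, the worst-case error in trace distance is at least $\epsilon_0(\rho_k,q)>0$.
\end{corollary}

For the erasure channel, the no-cloning argument excludes this task for $p\ge k/(k+1)$. The corollary excludes it for every $p>1/2$.

\subsection{How fast they can be transmitted}

\begin{definition}[Excess information]\label{def:excess}
For a state $\tau^{ZA\Theta}$ with $\Theta$ classical, let
\[
\Sm(Z|A;\Theta)_\tau:=\lim_{k\to\infty}\frac1k\inf S(Z^k|X\Theta^k),
\]
where the infimum is over measurements of $A^k$ in $\tau^{\ox k}$, with outcome $X$. By subadditivity, the limit exists and equals the infimum over $k$. The excess information of $\cN:A\to B$ for $\tau$ is
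\[
\Iex(\tau,\cN):=\Sm(Z|A;\Theta)_\tau-S(Z|B\Theta)_{\cN(\tau)}.
\]
We put $\Iex(\cN):=\sup_\tau\Iex(\tau,\cN)$ and $\Cex(\cN):=\sup_l\frac1l\Iex(\cN^{\ox l})$.
\end{definition}

\begin{remark}
The excess information compares what the channel output reveals about $Z$ with what the best measurement of the channel input reveals. If $\Theta$ is trivial and $\tau$ is pure, then $\Sm=0$ and $\Iex(\tau,\cN)$ is the coherent information. Hence $\Cex\ge C_Q$.
\end{remark}

\begin{definition}[Decoy sources]\label{def:decoy}
Take a state $\tau^{ZH\Theta}$ with $\Theta$ classical, a number $0<\eta<1$, and a Hilbert-Schmidt orthogonal basis of $|Z|^2$ unitaries $U_w$ on $Z$. The associated decoy source has $A'=ZH$ and a classical $Y$, and is prepared as follows.
\begin{enumerate}[(i)]
\item With probability $\eta$ the copy is live. Then $ZR$ is in the state $\Phi$, the system $H$ is independently in the state $\tau^H$, and $Y=*$.
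\item Otherwise the copy is a decoy. Then $ZH\Theta$ is prepared in the state $\tau$, a uniformly random $U_w$ is applied to $Z$, and $Y=(\Theta,w)$. The reference is in a fixed pure state orthogonal to its support in case (i).
\end{enumerate}
\end{definition}

Bob knows the state of each decoy, but Alice's marginal is $\1/|Z|\ox\tau^H$ in both cases. The system $H$ is redundant in the sense that Bob can always prepare it himself. Nevertheless, it pays to send it through the noisy channel without coding.

\begin{theorem}\label{thm:excess}
For every channel $\cN$,
\[
\sup_{\rho,\,r}\ \frac{Q(\rho)-Q(\rho|\cN,r)}{r}=\Cex(\cN),
\]
where the supremum is over all decoy sources $\rho$ and all $r>0$.
\end{theorem}

A separated scheme saves at most $C_Q(\cN)$ qubits per channel use. For the two channels below, this is at most $\max\{0,1-2p\}\log d$.

\begin{corollary}\label{cor:values}
For every source, decoy or not, one use of $\cE_{p,d}$ or $\cP_{p,d}$ saves at most $(1-p)\log d$ qubits in the sense of Theorem~\ref{thm:excess}. Decoy sources come within two qubits of this bound:
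\[
\Cex(\cE_{p,d})\ge(1-p)\log d-1,\qquad \Cex(\cP_{p,d})\ge(1-p)\log d-2 .
\]
Moreover, $\Cex(\cE_{p,2})\ge(1-p)\log3-\frac23$.
\end{corollary}

The gain persists in the unassisted model, where all communication goes through the noisy channel.

\begin{corollary}[Failure of separation]\label{cor:separation}
There are sources with classical side information which have the following properties.
\begin{enumerate}[(i)]
\item For each $\frac15\le p<\frac12$, some source satisfies $c_G(\rho,\cE_{p,2})>c_{\mathrm{sep}}(\rho,\cE_{p,2})$.
\item For each $k\ge1$, with $p=(1-2^{-k})/2$ and $d=16^k$, some source satisfies
\[
c_G(\rho,\cE_{p,d})\ge\frac1{k+6}\qquad\text{and}\qquad c_{\mathrm{sep}}(\rho,\cE_{p,d})\le2^{1-k}.
\]
\end{enumerate}
\end{corollary}

\section{Converse Proofs}\label{sec:converse}

\subsection{Proof of Theorem~\ref{thm:threshold}}

In a good code, the observables of the environment pull back to operators close to $\cS_\rho$. We first show that the erasures force \emph{products} of these observables, taken at the channel input, to do so as well. We then use such products to build a nearly rank-one measurement, which is possible because the quantum capacity is zero.

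Fix a $(1,n,0,\epsilon)$ code over $\cM_q$ with encoder Kraus operators $W_x:A'\to A^n$. Let $d=|A'|$, and assume that $\delta:=\delta(\epsilon)\le1$. Let $V:A^n\to B^nE^n$ be the $n$-th tensor power of a Stinespring isometry of $\cM$. Then $VV^\dagger=\prod_iP_i$, where $P_i$ is a projector on $B_iE_i$. For an operator $O$ on $E^n$, put $\hat O=V^\dagger OV$.

The erased set $T\subseteq\{1,\dots,n\}$ contains each position independently with probability $q$. By a \emph{witness} we mean a linear functional $\ell$ on the operators on $A'$ which vanishes on $\cS_\rho$ and satisfies $|\ell(F)|\le\|F\|$.

We claim that for every witness $\ell$ and every family of contractions $O_{x,T}$ acting on $E^nB_T$,
\begin{equation}\label{eq:leak}
|\ell(F)|\le\delta,\qquad\text{where}\quad F=\sum_x\EE_T\,W_x^\dagger V^\dagger O_{x,T}VW_x .
\end{equation}
Suppose first that $0\le O_{x,T}\le\1$. Let $\Lambda$ be the channel on $A'Y$ implemented by the code. Define $\Lambda'$ by inserting $O_{x,T}$ into the partial trace over $E^nB_T$ in $\Lambda$. Both $\Lambda'$ and $\Lambda-\Lambda'$ are completely positive, and ${\Lambda'}^\dagger(\1)=F\ox\1_Y$ because the decoder preserves the trace. Lemma~\ref{lem:S} gives $|\ell(F)|\le\delta/4$. A general contraction has the form $O_1-O_2+iO_3-iO_4$ with $0\le O_j\le\1$, which proves Eq.~(\ref{eq:leak}).

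\begin{lemma}\label{lem:products}
For every witness $\ell$, every $k\ge1$ and all contractions $O_{x,1},\dots,O_{x,k}$ on $E^n$,
\[
\sum_x\bigl|\ell\bigl(W_x^\dagger\hat O_{x,1}\cdots\hat O_{x,k}W_x\bigr)\bigr|\le\delta^{\,q/(\pi k)} .
\]
\end{lemma}

\begin{proof}
After multiplying each $O_{x,1}$ by a phase, we may drop the absolute values. For $\lambda\in\CC$ define
\begin{align*}
\Gamma(\lambda)&=\prod_{i=1}^n\bigl(P_i+\lambda(\1-P_i)\bigr),\\
f(\lambda)&=\ell\Bigl(\sum_xW_x^\dagger V^\dagger O_{x,1}\Gamma(\lambda)O_{x,2}\Gamma(\lambda)\cdots\Gamma(\lambda)O_{x,k}VW_x\Bigr).
\end{align*}
Since $\Gamma(0)=VV^\dagger$, the quantity to be bounded is $f(0)$. For $|\lambda|\le1$ the operator $\Gamma(\lambda)$ is a contraction. Together with $\sum_xW_x^\dagger W_x=\1$, this shows that the polynomial $f$ satisfies $|f|\le1$ on the unit disc.

Now let $\lambda$ be real with $1-q/k\le\lambda\le1$. The $i$-th factor of $\Gamma(\lambda)$ equals $(1-\lambda)P_i+\lambda\1$. Hence $\Gamma(\lambda)=\EE\,P_{T'}$, where $P_{T'}=\prod_{i\in T'}P_i$ and $T'$ contains each position independently with probability $1-\lambda$. Use independent sets $T_1,\dots,T_{k-1}$ for the $k-1$ factors $\Gamma(\lambda)$ in $f$.

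The union of these sets contains each position independently with probability $1-\lambda^{k-1}\le q$. By adding further positions independently, we enlarge it to a set $T$ distributed as the erased set. Then
\[
O_{x,T}:=\EE\bigl[\,O_{x,1}P_{T_1}O_{x,2}\cdots P_{T_{k-1}}O_{x,k}\,\big|\,T\,\bigr]
\]
is a contraction on $E^nB_T$, and Eq.~(\ref{eq:leak}) gives $|f(\lambda)|\le\delta$. The claim follows from Lemma~\ref{lem:slit} with $a=1-q/k$.
\end{proof}

The bound in Lemma~\ref{lem:products} does not depend on $n$. The next lemma is the only place where we use $C_Q(\cM)=0$. Let $\bar A$ be a $d$-dimensional system, and call $s(\alpha)=1-\Tr\alpha^2$ the impurity of a state $\alpha$.

\begin{lemma}\label{lem:purify}
Let $\psi$ be a pure state on $\bar AA^n$ with marginal $\alpha$ on $\bar A$. There is a Hermitian contraction $O$ on $E^n$ such that the instrument on $A^n$ with Kraus operators $\sqrt{(\1\pm\hat O)/2}$ lowers the expected impurity of $\bar A$ by at least $s(\alpha)^4/(16d^8)$.
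\end{lemma}

\begin{proof}
We may assume that $s:=s(\alpha)>0$. Let $\sigma=V\psi V^\dagger$, and put $\Delta=\sigma^{\bar AE^n}-\alpha\ox\sigma^{E^n}$ and $t=\frac12\|\Delta\|_1$. Then
\begin{align*}
s&\le S(\alpha)\\
&\le S(\alpha)-S(\bar A|E^n)_\sigma\\
&\le2t\log d+g(t)\le2d\sqrt t .
\end{align*}
The first line uses $S(\alpha)\ge-\log\Tr\alpha^2$. The second holds because $S(\bar A|E^n)_\sigma$ is a coherent information of $\cM^{\ox n}$, and so is at most $nC_Q(\cM)=0$ \cite{Devetak}. The third is Lemma~\ref{lem:AFW}, followed by $1+\log d\le d$. Thus $t\ge s^2/(4d^2)$.

Expand $\Delta=\sum_{j=1}^{d^2}e_j\ox\Delta_j$ in the standard orthonormal Hermitian basis of operators on $\bar A$, for which $\|e_j\|_1\le\sqrt2$. Some $j$ has $\|\Delta_j\|_1\ge t/d^2$. Choose $O=\operatorname{sgn}\Delta_j$ and put $D=\Tr_{E^n}[(\1\ox O)\Delta]$. Then
\[
\|D\|_2\ge\Tr(e_jD)=\|\Delta_j\|_1\ge s^2/(4d^4).
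\]
The outcome probabilities $p_\pm$ and the conditional states $\alpha_\pm$ satisfy $p_\pm\alpha_\pm=p_\pm\alpha\pm D/2$. Both probabilities are positive since $D\neq0$. The expected impurity therefore decreases by
\[
\sum_\pm p_\pm\|\alpha_\pm-\alpha\|_2^2=\frac{\|D\|_2^2}{4}\Bigl(\frac1{p_+}+\frac1{p_-}\Bigr)\ge\|D\|_2^2 .\qedhere
\]
\end{proof}

We now construct the measurement. Apply the encoder to one half of $\Phi^{\bar AA'}$. Then apply Lemma~\ref{lem:purify} $\nu$ times, each time to the current conditional state, choosing $O=0$ on branches of probability zero. The outcomes $x$ and $b\in\{\pm1\}^\nu$ correspond to a POVM on $A'$ with elements
\[
F_{x,b}=W_x^\dagger K_1\cdots K_\nu K_\nu\cdots K_1W_x,\qquad K_i=\sqrt{(\1+b_i\hat O_i)/2},
\]
where $O_i$ depends on $x,b_1,\dots,b_{i-1}$. The outcome $(x,b)$ has probability $\Tr F_{x,b}/d$, and it leaves $\bar A$ in the transpose of $\alpha_{x,b}=F_{x,b}/\Tr F_{x,b}$.

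Let $\bar s_i$ be the expected impurity after $i$ steps. Lemma~\ref{lem:purify} and Jensen's inequality give $\bar s_{i+1}\le\bar s_i-\bar s_i^4/(16d^8)$. Summing over $i$ and using monotonicity, we get $\nu\bar s_\nu^4\le16d^8$. Thus
\begin{equation}\label{eq:pure}
\EE\,\alpha_{x,b}=\1/d,\qquad\EE\,s(\alpha_{x,b})\le2d^2\nu^{-1/4}.
\end{equation}

On the other hand, the binomial series $\sqrt{(1+y)/2}=\sum_{j\ge0}a_jy^j$ has $\sum_j|a_j|=\sqrt2$. For fixed $b$, expand the $2\nu$ square roots in $F_{x,b}$. The term with index $\mathbf j=(j_1,\dots,j_{2\nu})$ is a product of $|\mathbf j|=\sum_ij_i$ operators $\pm\hat O_i$. We append one factor $\hat\1=\1$ to cover the empty product, and apply Lemma~\ref{lem:products} to each term. For every witness $\ell$ this gives
\begin{equation}\label{eq:inS}
d\;\EE\,|\ell(\alpha_{x,b})|=\sum_{x,b}|\ell(F_{x,b})|\le2^\nu\sum_{\mathbf j}|a_{j_1}\cdots a_{j_{2\nu}}|\;\delta^{\,q/(\pi(|\mathbf j|+1))}.
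\end{equation}
The right hand side depends only on $\nu$, $q$ and $\delta$. For fixed $\nu$, it tends to $0$ with $\delta$ by dominated convergence.

Suppose that there are codes with arbitrarily small error, where $n$ and $\cM$ may vary. For each $\nu$, choose one for which the right hand side of Eq.~(\ref{eq:inS}) is at most $1/\nu$. The laws of $\alpha_{x,b}$ are probability measures on the compact set of states on $A'$, so a subsequence converges weakly. By Eq.~(\ref{eq:pure}), the limit has mean $\1/d$ and is supported on pure states. By Eq.~(\ref{eq:inS}), every witness vanishes on its support, so the support lies in $\cS_\rho$.

By Carath\'eodory's theorem, $\1/d$ is then a finite convex combination of pure states in $\cS_\rho$. Lemma~\ref{lem:S} implies that $\rho$ is classical, which is a contradiction. This proves the theorem for $m=1$, and Remark~\ref{rem:reduce} extends it to all $m$ for separable side information. \hfill$\square$

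\subsection{Converse parts of the other threshold statements}

\emph{Corollary~\ref{cor:threshold}.}
Theorem~\ref{thm:threshold} also applies to any channel obtained from $\cM_q$ by post-processing. For $p>\frac12$, the channel $\cE_{p,d}$ has this form with $\cM=\cE_{1/2,d}$. For $p>p_*$, the channel $\cP_{p,d}$ has this form with $\cM=\cP_{p',d}$ and $p_*<p'<p$.

For amplitude damping with parameter $p>\frac12$, choose $\frac12<p'<p$. Encode $\ket0$ as $\ket0^{\ox l}$ and $\ket1$ as the uniform superposition of the strings of weight one, and send the $l$ qubits through $\cE_{p',2}$. If the set $T$ is erased, Bob obtains an amplitude damping channel with parameter $|T|/l$. With probability tending to one as $l\to\infty$, this parameter is at most $p$, and Bob can raise it to $p$ by further damping. So every code for the damping channel gives a code for $\cE_{p',2}$ with arbitrarily small additional error, and the same error bound applies.

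For (iii), let $\cZ$ be the set of channels with zero quantum capacity. It is compact, because $C_Q$ is a supremum of continuous functions. Let $\cR$ be the channel with constant output $\1/|B|$, and put $\cZ_q=(1-q)\cZ+q\cR\subseteq\cZ$. Every member of $\cZ_q$ is a post-processing of some $\cM_q$ with $\cM\in\cZ$, so it has $c_G=0$. Since $\cZ_q$ is a scaled copy of $\cZ$, its volume tends to that of $\cZ$ as $q\to0$. Hence $\cZ\setminus\bigcup_{l\ge2}\cZ_{1/l}$ is a null set.

\medskip
\emph{Proposition~\ref{prop:hierarchy}.}
Let $j>k$. By Remark~\ref{rem:reduce}, it suffices to exclude $(1,n,0,\epsilon)$ codes with $\epsilon\to0$. Given such a code, distribute $k+1$ of the $j$ qubits of each channel input to receivers $y=0,\dots,k$, and give all of them the classical message. Each receiver sees the channel $\cK_j^{\ox n}$. Receiver $y$ runs the decoder with side information $y$ and measures one output qubit in basis $y$.

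This defines a POVM on $\Sym^k(\CC^2)$ with outcomes $(z_0,\dots,z_k)$. On input $u_{y,z}^{\ox k}$, it gives $z_y\ne z$ with probability at most $2(k+1)\epsilon$. Take a limit point of these POVMs as $\epsilon\to0$. Its element with label $(z_0,\dots,z_k)$ annihilates the $k+1$ vectors $u_{y,1-z_y}^{\ox k}$. These vectors span $\Sym^k(\CC^2)$ by the Vandermonde determinant. So every element vanishes, which is impossible. The case $n=0$ shows that $\rho_k$ is not classical.

\medskip
\emph{Corollary~\ref{cor:copies}.}
Given a scheme with worst-case error $\epsilon$, Bob can measure its output in basis $y$ and prepare $k$ copies of the result. This is a $(1,n,0,\epsilon)$ code for $\rho_k$, so Theorem~\ref{thm:threshold} applies.

\subsection{Converse part of Theorem~\ref{thm:excess}}

We need the following properties, which are proved in Appendix~\ref{app:meas}.

\begin{lemma}\label{lem:meas}
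The quantities in Definition~\ref{def:excess} satisfy the following.
\begin{enumerate}
\item If the state on $ZGA$ is pure for every value of $\Theta$, then $\Sm(Z|A;\Theta)=\Sm(G|A;\Theta)$.
\item If an instrument on $A$ produces the state $\tau_x$ with probability $p_x$, then the average of $\Sm$ over the states $\tau_x$ is at least $\Sm(Z|A;\Theta)_\tau$.
\item $\Iex(\cN\ox\id_M)\le\Iex(\cN)+\log|M|$.
\end{enumerate}
\end{lemma}

For a decoy source, define
\begin{align*}
\tilde\tau^{ZH\Theta}&=(1-\eta)\tau+\eta\,\proj0^Z\ox\tau^H\ox\proj*^\Theta,\\
\kappa&=\Sm(Z|H;\Theta)_{\tilde\tau},\qquad Q_0=\eta\log|Z|+\kappa .
\end{align*}
We show that every $(m,n,L,\epsilon)$ code with $t:=\sqrt{\epsilon/\eta}\le1$ satisfies
\begin{equation}\label{eq:converse}
L+n\Cex(\cN)\ge m\bigl(Q_0-4t\log|Z|-g(t)\bigr).
\end{equation}

We generate each copy of the source by operations on systems which Alice does not hold. Start from $\Phi^{Z\bar Z}\ox\phi^{H\bar H}$, where $\phi$ purifies $\tau^H$. By Uhlmann's theorem, there is an instrument $\bar H\to Z'G$ with outcome $\Theta$ which produces $\tilde\tau$ on $Z'H\Theta$ and leaves $Z'HG$ pure for every outcome. Its branch $*$ can be taken to be $\sqrt\eta$ times an isometry.

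Next we define a register $J$ of dimension $|Z|^2$. If $\Theta=*$, then $J$ holds $\bar Z$, which plays the role of $R$. Otherwise, we perform on $\bar ZZ'$ the teleportation measurement associated with the $U_w$, and $J$ holds its outcome $w$. This reproduces the decoy source, and all of these operations commute with the encoder.

Write $\mathbf A=A^nM$ and $\mathbf B=B^nM$, and let $E$ be the environment of $\cN^{\ox n}$. Put $\mathbf Z=\bar Z^m{Z'}^m$. Before the teleportation measurements, the state on $\mathbf ZG^m\mathbf A$ is pure given $X$ and $\Theta^m$. Hence
\begin{align}
L+n\Cex(\cN)&\ge\Iex(\cN^{\ox n}\ox\id_M)\nonumber\\
&\ge\sum_xp_x\,\Sm(\mathbf Z|\mathbf A;\Theta^m)_x-S(\mathbf Z|\mathbf BX\Theta^m)\nonumber\\
&=\sum_xp_x\,\Sm(G^m|\mathbf A;\Theta^m)_x+S(\mathbf B|X\Theta^m)-S(G^mE|X\Theta^m)\nonumber\\
&\ge m\kappa+S(\mathbf B|X\Theta^m)-S(G^mE|X\Theta^m).\label{eq:chain1}
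\end{align}
The first line is point 3 of Lemma~\ref{lem:meas}, and the second applies the definition of $\Iex$ for each $x$. The third uses purity and point 1. In the last line we apply point 2 to the encoder. Since $Z^m$ is independent of $G^mH^m\Theta^m$, the value before encoding is $m\Sm(G|H;\Theta)$, which equals $m\kappa$ by point 1.

The teleportation measurements do not affect the last line of Eq.~(\ref{eq:chain1}). After them, split $J^m$ into its live part $J_{\rm l}$ and its decoy part $J_{\rm d}$. The latter is classical, and the state on $J_{\rm l}G^m\mathbf BE$ is pure given $X\Theta^mJ_{\rm d}$. Therefore
\begin{align}
S(\mathbf B|X\Theta^m)&\ge S(\mathbf B|X\Theta^mJ_{\rm d})\nonumber\\
&=S(J_{\rm l}G^mE|X\Theta^mJ_{\rm d})\nonumber\\
&\ge S(J^mG^mE|X\Theta^m)-2(1-\eta)m\log|Z|\nonumber\\
&=S(G^mE|X\Theta^m)+\sum_iS(J_i|G_i\Theta_i\Omega_i)-2(1-\eta)m\log|Z|,\label{eq:chain2}
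\end{align}
where $\Omega_i=J_{<i}G_{\ne i}\Theta_{\ne i}EX$. The third line bounds $S(J_{\rm d}|X\Theta^m)$ by the expected length of the keys $w$, and the fourth is the chain rule.

It remains to bound the terms of the sum. Let $\xi$ be the state on $\bar Z_i\bar H_i\Omega_i$ when the operations on $\bar Z_i\bar H_i$ are omitted. Up to an isometry, this is also the state conditioned on copy $i$ being live. In that case, $\bar Z_i$ and Bob's $i$-th output $Z$ pass the test $\Phi$ with probability at least $1-\epsilon/\eta=1-t^2$. The decoder acts only on $\mathbf B$ and on copies of classical registers, so it does not change $\xi$. Projecting a purification onto $\Phi$ shows that $\xi$ is within trace distance $t$ of a product state $\1^{\bar Z_i}/|Z|\ox\zeta^{\bar H_i\Omega_i}$.

Apply the omitted operations to this product state. In the live case, $J_i$ is maximally mixed of dimension $|Z|$. In the decoy case, it is uniform on $|Z|^2$ values. In each case it is independent of the conditioning systems. Lemma~\ref{lem:AFW} now gives, for the actual state,
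\[
S(J_i|G_i\Theta_i\Omega_i)\ge\eta\log|Z|+2(1-\eta)\log|Z|-4t\log|Z|-g(t).
\]
Together with Eqs.~(\ref{eq:chain1}) and (\ref{eq:chain2}), this proves Eq.~(\ref{eq:converse}). Letting $\epsilon\to0$, we obtain
\begin{equation}\label{eq:converse2}
Q(\rho|\cN,r)\ge Q_0-r\Cex(\cN)\qquad\text{for all }r\ge0 .
\end{equation}

\section{Achievability Proofs}\label{sec:direct}

The direct parts of the threshold statements are immediate. A classical source is sent by a classical channel code. If $C_Q(\cN)>0$, any source is sent by applying a quantum code to $A'$. The quantum capacity is positive below the stated thresholds, by \cite{BDS,GF} and by the definition of $p_*$. For Proposition~\ref{prop:hierarchy} with $j\le k$, Alice feeds $j$ of her qubits into $\cK_j$. Bob measures the output in basis $y$ and prepares $k$ copies of the result.

\subsection{Direct part of Theorem~\ref{thm:excess}}

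For a decoy source it suffices to transfer $Z$ to Bob. He then prepares $H$ afresh in the live positions, and prepares $ZH$ from $Y$ in the others.

Without the channel, Alice measures blocks $H^k$, sends the outcome $X$, and transfers $Z^k$ by state merging (Lemma~\ref{lem:protocols}). The qubit cost per block is
\[
S(Z^k|XY^k)=k\eta\log|Z|+S(Z^k|X\Theta^k)_{\tilde\tau}.
\]
Optimizing the measurement and using Eq.~(\ref{eq:converse2}) at $r=0$, we find $Q(\rho)=Q_0$. Eq.~(\ref{eq:converse2}) then shows that the supremum in the theorem is at most $\Cex(\cN)$.

Given the set of decoy positions, a measurement of $H^k$ induces a measurement of the decoy systems alone, because the live systems $H$ are independent of them. Since $\Sm$ is an infimum over block lengths, it follows that
\begin{equation}\label{eq:Qlower}
Q(\rho)\ge\eta\log|Z|+(1-\eta)\Sm(Z|H;\Theta)_\tau .
\end{equation}

Now take any $\tau$ with $H=A^l$. Appending independent maximally mixed qubits to $Z$ raises both terms of $\Iex$ equally, so we may assume that $S(Z|B^l\Theta)\ge0$. Alice sends $H$ through $\cN^{\ox l}$ without coding, and then merges $Z$. This gives
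\begin{equation}\label{eq:Qupper}
Q(\rho|\cN,l)\le S(Z|B^lY)=\eta\log|Z|+(1-\eta)S(Z|B^l\Theta).
\end{equation}
Subtracting, we get $Q(\rho)-Q(\rho|\cN,l)\ge(1-\eta)\Iex(\tau,\cN^{\ox l})$. We divide by $l$, let $\eta\to0$, and take the supremum over $\tau$ and $l$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:values}}

Alice can simulate either channel by drawing the noise pattern herself, announcing it, and sending the unaffected systems without noise. By the law of large numbers, $Q(\rho)\le Q(\rho|\cN,r)+r(1-p)\log d$ for every source. The lower bounds come from two choices of $\tau$.

\medskip
\emph{The first state} uses information locking \cite{locking}. Choose finitely many unitaries $V_\theta$ on $\CC^d$, with weights $p_\theta$, which reproduce the Haar average of $V^{\ox2k}\ox\bar V^{\ox2k}$. They exist by Carath\'eodory's theorem. Put
\begin{equation}\label{eq:tauk}
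\tau_k=\sum_{\theta,z}\frac{p_\theta}d\,\proj z^Z\ox\bigl(V_\theta\proj zV_\theta^\dagger\bigr)^{\ox k}\ox\proj\theta^\Theta .
\end{equation}
Let $F$ be a nonzero measurement operator on $\Sym^k(\CC^d)$. Write $f=\langle u^{\ox k}|F|u^{\ox k}\rangle$ with $u=V_\theta\ket z$, and $d_k=\binom{d+k-1}k$. Then $\EE f=\Tr F/d_k$ and $\EE f^2\le(\Tr F)^2/d_{2k}$. By Jensen's inequality, the posterior of $(z,\theta)$ given this outcome has relative entropy at most
\[
\log\frac{\EE f^2}{(\EE f)^2}\le\log\frac{d_k^2}{d_{2k}}\le\log\binom{2k}k
\]
with respect to the prior. So every measurement has $I(Z\Theta:X)\le\log\binom{2k}k$. For a joint measurement of several copies, the same bound holds for each term $I(Z_i\Theta_i:X|Z_{<i}\Theta_{<i})$ of the chain rule, because the other copies act as independent ancillas. Hence
\begin{equation}\label{eq:locking}
\Sm(Z|H;\Theta)_{\tau_k}\ge\log d-\log\binom{2k}k .
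\end{equation}

After the erasure channel, Bob knows $z$ unless all $k$ copies are lost. So $S(Z|B^k\Theta)=p^k\log d$. For the depolarizing channel and $k=1$ he lacks only the one-bit erasure flag, so $S(Z|B\Theta)\le p\log d+1$. Taking $k=1$ gives the first two bounds.

\medskip
\emph{The second state} has trivial $\Theta$. Let $GH$ be two qubits, maximally mixed on their symmetric subspace, and let the qutrit $Z$ purify them. A rank-one measurement outcome $\proj v$ on $H^k$ leaves $G^k$ in the state $\Psi^{\ox k}(\proj v)$, where $\Psi(\alpha)=(\alpha+\1\Tr\alpha)/3$. This channel is entanglement breaking, so its minimum output entropy $h(1/3)=\log3-\frac23$ is additive \cite{Shor}. By Lemma~\ref{lem:meas}, $\Sm(Z|H)\ge\log3-\frac23$.

Since $S(Z|H)=0$ and $S(Z)=\log3$, the erasure channel gives $S(Z|B)=p\log3$. Thus
\begin{equation}\label{eq:qubit}
\Iex(\tau,\cE_{p,2})\ge I_p:=(1-p)\log3-\tfrac23 ,
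\end{equation}
which is the last bound. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:separation}}

All costs below are per source copy, up to an arbitrarily small slack.

\medskip
(i) The difference $I_p-(1-2p)$ increases with $p$. It is positive at $p=\frac15$, where $I_p>0.601$. Choose $\eta$ such that $(1-\eta)I_p>1-2p$. Take the second state above, call its qutrit $Z_1$, and append seven maximally mixed qubits $Z_0$. Form the decoy source with $Z=Z_0Z_1$ and a product basis $U_w$. Put
\[
a=S(Z_1|BY)=\eta\log3+(1-\eta)p\log3 .
\]
By Eq.~(\ref{eq:Qlower}), $Q(\rho)\ge7+a+(1-\eta)I_p>7+a+1-2p$.

Alice first sends $H$ uncoded, with one channel use. She transfers $Z_1$ by Lemma~\ref{lem:protocols}(b), sending $a+e$ qubits by a quantum code of rate $1-2p$. This produces $e=\frac12I(Z_1:BY)\le\log3$ ebits. By Lemma~\ref{lem:protocols}(c), these ebits and $e/p$ channel uses transmit $e(1-p)/p\le4\log3<7$ qubits of $Z_0$. The rest of $Z_0$ is sent at rate $1-2p$. The total number of channel uses is
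\[
1+\frac{a+e}{1-2p}+\frac ep+\frac{7-e(1-p)/p}{1-2p}=1+\frac{7+a}{1-2p}<\frac{Q(\rho)}{1-2p}=\frac1{c_{\mathrm{sep}}}.
\]

(ii) Take the decoy source of $\tau_k$ from Eq.~(\ref{eq:tauk}), with $\eta=2^{-k}$ and $\log d=4k$. By Eqs.~(\ref{eq:Qlower}) and (\ref{eq:locking}), $Q(\rho)\ge\log d-2k=\frac12\log d$. Since $C_Q=2^{-k}\log d$, we get $c_{\mathrm{sep}}\le2^{1-k}$.

Sending $H$ uncoded takes $k$ channel uses. Merging $Z$ then needs at most $(\eta+p^k)\log d\le2C_Q$ ebits, which take two uses. It also needs at most $2\log d$ bits, which take four uses because $C_C=(1-p)\log d\ge\frac12\log d$. Hence $c_G\ge1/(k+6)$. \hfill$\square$

\begin{remark}\label{rem:entangled}
Separability cannot be dropped from the many-copy part of Theorem~\ref{thm:threshold}. Let $\frac12<p<1$, and take the decoy source $\rho$ of $\tau_1$ with $\eta=\frac12$. For large $d$ there is an integer $e$ with $\frac{1+p}2\log d<e<\log d-1$. Add $e$ ebits between Alice and Bob to each copy. The new source is not classical, for otherwise $Q(\rho)\le e$, contradicting Eqs.~(\ref{eq:Qlower}) and (\ref{eq:locking}). Yet its capacity over $\cE_{p,d}$ is positive. The protocol of Eq.~(\ref{eq:Qupper}) can use the ebits of the source and send its classical message through the channel, after which Bob recreates the ebits locally.
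\end{remark}

\section{Discussion}\label{sec:discussion}

Without side information, the harmless observables of a source form an algebra, and this reduces the source to bits and qubits. With side information they need only form a linear space, and intermediate kinds of source appear. Lemma~\ref{lem:products} explains why noise removes the distinction. A code which tolerates random erasures must also tolerate products of the environment's observables. For separable side information, only the two thresholds of Corollary~\ref{cor:threshold} remain.

Bits and qubits do not determine the rate, however. A noisy copy of a redundant system can be worth more to the decoder than the qubits which the same channel uses would carry under error correction. Theorem~\ref{thm:excess} measures this effect for decoy sources. For the erasure and depolarizing channels, Corollary~\ref{cor:values} determines the largest saving over all sources to within two qubits per use, in every dimension.

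Three questions remain open. First, our results do not cover the threshold itself, such as erasure probability exactly $\frac12$. Second, $\epsilon_0(\rho,q)$ is obtained by compactness, and we have no explicit estimate for it. Third, we do not know whether $\Cex$ bounds the saving for all sources with classical side information when the channel contains erasure noise. The formula for $\Cex$ is also regularized, and we have no dimension bound for its auxiliary systems.

\appendix

\section{Proof of Lemma~\ref{lem:S}}\label{app:S}

\begin{enumerate}
\item Let the POVM elements be $\proj{v_x}\in\cS_\rho$, with unnormalized vectors $v_x$. Alice measures and sends $x$. On the support of the source, this applies the operator $K_x=(\langle v_x|\ox\1_Y)\Pi$, whose output is with Bob. Since $K_x^\dagger K_x\in\cA$, we also have $|K_x|\in\cA$. Bob undoes the partial isometry in the polar decomposition of $K_x$. The resulting state is
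\[
\sum_x|K_x|\,\rho\,|K_x|=\bigoplus_cp_c\,\mu_c'\ox\omega_c .
\]
Each $\mu'_c$ is normalized because $\sum_x|K_x|^2=\Pi$. Bob measures $c$ and replaces $\mu'_c$ by $\mu_c$.

\item The triples $(\Lambda,\Lambda',F)$ which satisfy the hypotheses form a compact set, and these sets decrease to the one for $\epsilon=0$. Let $\delta(\epsilon)$ be four times the largest distance of $F$ from $\cS_\rho$ on this set. By compactness, $\delta(\epsilon)\to\delta(0)$. For $\epsilon=0$, the Kraus operators $K_j$ of $\Lambda'$ are part of a Kraus representation of $\Lambda$. Theorem~\ref{thm:KI} gives $K_j\Pi\in\cA$, and therefore
\[
\Pi(F\ox\1_Y)\Pi=\sum_j(K_j\Pi)^\dagger(K_j\Pi)\in\cA .
\]
Thus $\delta(0)=0$. \hfill$\square$
\end{enumerate}

\section{Proof of Lemma~\ref{lem:meas}}\label{app:meas}

For trivial $\Theta$, the quantity $S(Z)-\Sm$ is the distillable common randomness of \cite{DW}, and point 1 is the familiar duality of \cite{KoashiWinter}.

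\begin{enumerate}
\item Refining a measurement cannot increase the conditional entropy, so rank-one measurements suffice. After such a measurement, the state on $Z^kG^k$ is pure given $X\Theta^k$, and its two marginals have equal entropy.

\item Let $\kappa_x$ be the value of $\Sm$ for $\tau_x$, and fix $\gamma>0$. There is a constant $C$ such that, for all $x$ and $j$, some measurement of $j$ copies of $\tau_x$ achieves conditional entropy at most $j(\kappa_x+\gamma)+C$. Apply the instrument to each of $k$ copies of $\tau$, group the copies by outcome, and measure each group in this way. Given the outcomes of the instrument, the groups are independent. The total conditional entropy is therefore at most $k\sum_xp_x(\kappa_x+\gamma)+C|X|$. Divide by $k$, and let $k\to\infty$ and then $\gamma\to0$.

\item Given $\tau^{ZAM\Theta}$, measure $M$ in a basis, with outcome $X$. Dephasing $M$ raises an entropy by an amount between $0$ and $\log|M|$. Hence $S(Z|BM\Theta)\ge S(Z|BX\Theta)-\log|M|$. Together with point 2, this gives
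\[
\Iex(\tau,\cN\ox\id_M)\le\sum_xp_x\Iex(\tau_x,\cN)+\log|M|\le\Iex(\cN)+\log|M| .
\]
This includes the one-dimensional channel, which has $\Iex=0$ and corresponds to $n=0$ in Eq.~(\ref{eq:chain1}). \hfill$\square$
\end{enumerate}

\section{Miscellaneous facts}

\begin{lemma}[Alicki-Fannes-Winter inequality \cite{Winter}]\label{lem:AFW}
If two states on $AB$ are within trace distance $t\le1$, then their conditional entropies $S(A|B)$ differ by at most $2t\log|A|+g(t)$.
\end{lemma}

\begin{lemma}[Two-constants theorem for a slit disc {\cite[Ch.~3]{Ahlfors}}]\label{lem:slit}
Let $0<a<1$ and $0\le\delta\le1$. If a polynomial satisfies $|f|\le1$ on the unit disc and $|f|\le\delta$ on the interval $[a,1]$, then $|f(0)|\le\delta^\theta$. Here
\[
\theta=\frac2\pi\arcsin\frac{1-a}{1+a}\ge\frac{1-a}\pi
\]
is the harmonic measure of the slit $[a,1]$ seen from $0$.
\end{lemma}

\begin{lemma}\label{lem:protocols}
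The following are achievable with vanishing error, up to an arbitrarily small slack in the rates. In (a) and (b), Alice and Bob share many copies of a state on $ZB$, and $Z$ is transferred to Bob while preserving a purification.
\begin{enumerate}[(a)]
\item State merging \cite{HOW} uses $\max\{0,S(Z|B)\}$ ebits and at most $2\log|Z|$ bits of forward classical communication per copy.
\item Fully quantum Slepian-Wolf coding \cite{ADHW} uses $S(Z|B)+e$ qubits and produces $e=\frac12I(Z:B)$ ebits per copy.
\item In the father protocol \cite{father}, one use of $\cE_{p,2}$ and $p$ ebits transmit $1-p$ qubits.
\end{enumerate}
Moreover, $C_Q(\cE_{p,d})=\max\{0,1-2p\}\log d$ and $C_C(\cE_{p,d})=(1-p)\log d$ \cite{BDS}.
\end{lemma}

\end{document}
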